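# Three Optimal Rates for Neural Constrained Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In neural constrained combinatorial bandits, an agent selects a set of arms in each round, learns rewards and costs as functions of the context, and must keep its expected cumulative cost within budget. The known regret guarantee grows with the effective dimension of the neural tangent kernel (NTK). We determine how far it can be improved in the worst case. We take i.i.d. contexts on the sphere in dimension $d\ge3$, functions in the unit ball of the deep ReLU NTK, and a small known Slater's constant $\delta$. For every fixed family of super arms and every known Gaussian noise covariance, the optimal regret under zero violation at a large round $\tau$ is $\Theta(\tau^\rho/\delta)$, where $\rho$ equals $\frac12$, $\frac{2d-2}{3d-2}$ or $\frac{3d-2}{4d-2}$. When all arms share the noise of a round, as in the original model, a combinatorial test decides the case. Selecting exactly $M\ge2$ arms gives the first rate, with no effective dimension. Assigning $M\ge3$ tasks to $M$ workers gives the second. Selecting at most $M$ arms gives the third, as does independent noise.**

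## I. Introduction

Networked systems often choose several options at once under a running budget. A server recruits clients for a training round, or a crowdsourcing platform assigns tasks to workers. Wang, Bian, Liu and Shao [1] model such problems as *neural constrained combinatorial bandits*. Their Neural-PD algorithm selects $M$ of $N$ arms per round. They bound its regret at round $\tau$ by
$$\widetilde O\big(M^3\tilde d^{\,2}/\delta^3+M^{5/2}\tilde d\sqrt\tau/\delta\big),$$
with zero violation after $\widetilde O(M^3\tilde d^{\,2}/\delta^4)$ rounds. Here $\tilde d$ is the effective dimension of the NTK. For general contexts, the available bound on $\tilde d$ is polynomial in the horizon [5], and large enough to make the guarantee vacuous.

The model has a feature that Neural-PD does not use. As written in [1], the reward of arm $j$ is $r(c(t),j)+\eta(t)$, and its cost has the same form. The noise belongs to the round, like a shock that hits all workers together. Subtracting the feedback of two selected arms therefore cancels it. However, the agent can compare only arms that it selects together, and those comparisons may be expensive or insufficient. This raises the question: *"When does combinatorial selection remove the statistical price of the neural model, and what is the optimal regret when it does not?"*

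We answer it for the unit ball of the infinite-width ReLU NTK, under the assumptions of Section III. Our contributions are as follows.

- **Modeling.** We allow any family of super arms and any known noise covariance across arms. This covers both the shared-noise and the independent-noise readings of [1].
- **Algorithm Design.** We give a primal-dual algorithm, Cancel-PD, which interpolates noise-free combinations of feedback whenever they suffice.
- **Theoretical Analysis.** We prove lower and upper bounds that match in $\tau$ and $\delta$, for small $\delta$ and large $\tau$, without logarithmic gaps. Exactly three rates occur (Table I). For the model of [1] with $2\le M\le N/2$, the optimal leading term is $\Theta(M^2\sqrt\tau/\delta)$.
- **Applications.** We classify common selection rules. One is the extension proposed in footnote 1 of [1], where the number of selected arms is only bounded. There, the budget constraint alone raises the regret exponent from below $1/2$ to at least $7/10$.

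**TABLE I. Optimal rates. The examples use shared noise unless stated otherwise.**

| Type | Examples | Regret | Rounds until zero violation |
|---|---|---|---|
| I | exactly $M$ arms, $2\le M<N$ | $\Theta(\sqrt\tau/\delta)$ | $O(\delta^{-2})$ |
| II | $M$ tasks to $M$ workers, $M\ge3$ | $\Theta(\tau^{\frac{2d-2}{3d-2}}/\delta)$ | $\Theta(\delta^{-3+2/d})$ |
| III | one arm; at most $M$ arms; independent noise | $\Theta(\tau^{\frac{3d-2}{4d-2}}/\delta)$ | $\Theta(\delta^{-4+2/d})$ |

The lower bounds in the last column use signed costs if super arms differ in size.

**Main Notations.** We write $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. The indicator vector of $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. Throughout, $\alpha=1/(2d-2)$. Positive constants $c,C$ may change between occurrences and never depend on $\tau$ or $\delta$.

## II. Related Works

**Neural and Regression-Based Bandits.** The guarantees of [1], [4], [5] depend on an effective dimension. Another approach combines a regression oracle with inverse gap weighting [6], [7]. It has been extended to semi-bandits [8] and to constraints [9], [10]. With kernel regression it yields our Type III exponent, so we regard that upper exponent as known. Our rates for Types I and II are polynomially smaller.

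**Bandits with Anytime Cumulative Constraints.** Obtaining zero violation from a tightened virtual queue is due to earlier work [1]–[3], and our dual component follows it. Lower bounds of order $\sqrt\tau/\delta$ are known for hard constraints [11]. Ours hold even though the constraint is only cumulative and in expectation.

**Correlated and Noise-Free Feedback.** Differencing two evaluations is standard in bandit convex optimization [12], and known covariances have been exploited in non-contextual semi-bandits [13]. Noise-free kernel bandits are analyzed in [14]. Our pairing of interpolation errors with posterior widths also appears in greedy kernel approximation [15]. These works do not determine which families of super arms permit cancellation.

**Partial Monitoring.** Our three types adapt the local and global observability conditions of [16], [17], and the use of monotone paths follows [18]. There, the conditions concern all feedback, and failure of global observability means linear regret. Here they concern only the noise-free part of the feedback, and they decide the price of learning an infinite-dimensional function. Our lower bounds for Types II and III build on the hypercube of bumps used in [19].

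## III. System Model & Problem Formulation

**Contexts and Super Arms.** The context $c(t)=(x_{t,1},\dots,x_{t,N})$ lists the network inputs of the arms. Each lies on the unit sphere $\mathbb S\subset\mathbb R^d$, where $d\ge3$. Contexts are i.i.d. with an arbitrary unknown law.

After seeing $c(t)$, the agent selects $S(t)$ from a known family $F$ of at least two subsets of $[N]$. Let $M=\max_{S\in F}|S|$. Within a round we abbreviate $h(S)=\sum_{j\in S}h(x_{t,j})$.

**Rewards and Costs.** Let $\mathcal H$ be the reproducing kernel Hilbert space of the ReLU NTK of depth $L\ge3$, with feature map $\phi$. We use one known fact [20], [21]. The kernel's eigenvalue $\mu_\ell$ on spherical harmonics of degree $\ell$ is within constant factors of $(1+\ell)^{-d}$. Equivalently, $\mathcal H$ is the Sobolev space $H^{d/2}(\mathbb S)$ with an equivalent norm.

The unknown reward $r:\mathbb S\to[0,1]$ and cost $u:\mathbb S\to[-1,1]$ have $\mathcal H$-norm at most one. Signed costs also appear in Corollary 2 of [1]. For each $j\in S(t)$, the agent observes
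$$R_j(t)=r(x_{t,j})+\eta_j(t),\qquad U_j(t)=u(x_{t,j})+\xi_j(t).$$
The vectors $\eta(t),\xi(t)$ are $\mathcal N(0,\Sigma)$, where $\Sigma$ is known and $\Sigma_{jj}\le1$. *Shared noise* means $\Sigma=\mathbf 1\mathbf 1^\top$. The agent also observes i.i.d. budgets $B(t)\in[-M,M]$ with mean $b$. All contexts, budgets and noise vectors are mutually independent.

**Problem Formulation.** A policy $\pi$ maps contexts to distributions on $F$. Denote its expected reward and cost per round by $r_\pi$ and $u_\pi$, and let $\mathrm{OPT}=\sup\{r_\pi:u_\pi\le b\}$. As in [1], regret and violation are
$$\mathcal R(\tau)=\tau\,\mathrm{OPT}-\mathbb E\sum_{t\le\tau}r(S(t)),\qquad 
\mathcal V(\tau)=\Big[\mathbb E\sum_{t\le\tau}u(S(t))-b\tau\Big]^+.$$
For $\delta\in(0,1]$, let $\mathcal I(\delta)$ be the set of instances in which some policy has $u_\pi\le b-\delta$. The agent knows $\delta$.

The *minimax regret* $\mathfrak R(\tau,\delta)$ is the infimum of $\sup_{\mathcal I(\delta)}\mathcal R(\tau)$ over agents that have $\mathcal V(\tau)=0$ throughout $\mathcal I(\delta)$.

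## IV. Algorithm Design

### A. Noise-Free Measurements

Put $\phi_t(v)=\sum_jv_j\phi(x_{t,j})$ and
$$D_S=\{v\in\mathbb R^N:\operatorname{supp}v\subseteq S,\ \Sigma v=0\}.$$
For $v\in D_{S(t)}$, we have $\sum_jv_jR_j(t)=\langle r,\phi_t(v)\rangle$ almost surely, and likewise for costs. Call two super arms *adjacent* if their indicators span an edge of the polytope $\operatorname{conv}\{\mathbf 1_S:S\in F\}$.

**Definition 1 (Types).** The pair $(F,\Sigma)$ has

- *Type I* if $\mathbf 1_S-\mathbf 1_{S'}\in D_S+D_{S'}$ for all adjacent $S,S'$;
- *Type II* if it is not of Type I, but $\mathbf 1_S-\mathbf 1_{S'}\in\sum_{G\in F}D_G$ for all $S,S'\in F$;
- *Type III* otherwise.

The corresponding exponents are
$$\rho=\frac12,\qquad \rho=\frac2{3+2\alpha}=\frac{2d-2}{3d-2},\qquad \rho=\frac{3+2\alpha}{4+4\alpha}=\frac{3d-2}{4d-2}.$$
We also set $\beta=\frac1{2+2\alpha}=\frac{d-1}{2d-1}$ in Type I, and $\beta=\rho$ in the other types.

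Fix $\Gamma\ge1$ with the following property. Whenever $\mathbf 1_S-\mathbf 1_{S'}\in\sum_{G\in\mathcal G}D_G$ for a subfamily $\mathcal G\subseteq F$, it has a decomposition $\sum_Gv_G$ with $v_G\in D_G$ and $\sum_G\|v_G\|_1\le\Gamma$. Such a number exists because there are finitely many cases.

### B. The Noise-Cancelling Primal-Dual Algorithm

The algorithm restarts in blocks. In a block of length $n$, the primal component tries to maximize $f_t=\omega r-\lambda_tu$. Here $\omega,\lambda_t\in[0,1]$ are fixed before $c(t)$ arrives. Given estimates $\hat r_t,\hat u_t$, let $\hat f_t=\omega\hat r_t-\lambda_t\hat u_t$, and define the estimated gap
$$g(S)=\max_{S'\in F}\hat f_t(S')-\hat f_t(S).$$

**Primal Rule for Types I and II.** Let $\Pi_t$ be the orthogonal projection onto $\sum_{s<t}\phi_s(D_{S(s)})$. Use $\hat r_t=\Pi_tr$ and $\hat u_t=\Pi_tu$, which the noise-free measurements determine.

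List $F$ in order of nondecreasing gap. Keep the first set. Keep each later $S$ for which $D_S$ is not contained in the sum of the spaces already kept. The resulting *cover* $S_1,S_2,\dots$ has at most $N+1$ members. Its width is
$$s_t=\max\big\{\|(I-\Pi_t)\phi_t(v)\|:\ v\in D_{S_i}\text{ for some }i,\ \|v\|_1\le1\big\}.$$
Let $q=n^{\beta-1}/(4N)$ and $\gamma=n^\beta$. For $i\ge2$, play $S_i$ with probability
$$p_i=q+\frac{s_t^2}{4Ns_t^2+\gamma g(S_i)}\quad\text{(Type I)},\qquad p_i=q\quad\text{(Type II)},\tag{1}$$
where $0/0=0$. Play $S_1$ with the remaining probability $p_1\ge1/2$. This is at least the value that (1) would give for $i=1$.

**Primal Rule for Type III.** Use kernel ridge regression on the recorded data, with regularizer $\nu=n^{(d-1)/(2d-1)}$. Set $\gamma=n^{1-\beta}$. For each arm $j$ that belongs to some super arm, let $S^j$ have the least gap among the super arms containing $j$.

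With probability $p_j=1/(N+\gamma g(S^j))$, play $S^j$ and record only the feedback of arm $j$. With the remaining probability, play a set of gap zero and record nothing.

**Lemma 1 (Primal Guarantee).** *There is a number $A\ge1$, bounded by $C(d,L)$ times a polynomial in $N$ and $\Gamma$, such that in every block*
$$\mathbb E\sum_{t\le n}\Big[\max_{S\in F}f_t(S)-f_t(S(t))\Big]\le An^\beta.$$

**Dual Update.** Noise-free measurements need not reveal the overall level of the cost. We therefore feed the queue with observed costs. Define
$$\Phi(n)=An^\beta+4M\sqrt n,\qquad n_0=\min\{n\ge1:10\Phi(n)\le\delta n\}.$$

> **Algorithm 1: Cancel-PD**
>
> For blocks of lengths $n=n_0,2n_0,4n_0,\dots$:
>
> 1. Clear the data. Set $Q(1)=0$, $V=3M\sqrt n$, $\epsilon=10\Phi(n)/n$ and $\omega=\delta/(2M)$.
> 2. In round $t$ of the block, set $\lambda_t=Q(t)/V$ and draw $S(t)$ by the primal rule.
> 3. Compute $Z(t)=\sum_{j\in S(t)}U_j(t)-B(t)+\epsilon$. Let $Q(t+1)$ be $Q(t)+Z(t)$ clipped to $[0,V]$.

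## V. Theoretical Analysis

The Appendix contains full proofs of Lemma 1 and of Theorems 2 and 3.

### A. Main Theorems

**Theorem 1 (Trichotomy).** *There are $c,C>0$, depending only on $d,L,F,\Sigma$, such that for all $\delta\le c$ and $\tau\ge C\delta^{-1/(1-\rho)}$,*
$$c\,\tau^\rho/\delta\ \le\ \mathfrak R(\tau,\delta)\ \le\ C\,\tau^\rho/\delta .$$

This follows directly from the next two theorems.

**Theorem 2 (Lower Bounds).** *Fix $\tau\ge1$ and any agent, which may know $\tau$.*

*(a) Let $K=\max_{S,S'\in F}|S\setminus S'|$. There is $c_0=c_0(d,L)>0$ with the following property. If $\delta\le c_0$ and $\mathcal V(\tau)=0$ throughout $\mathcal I(\delta)$, then some instance in $\mathcal I(\delta)$ has*
$$\mathcal R(\tau)\ge c_0K\min\{\tau,\ M\sqrt\tau/\delta\}.$$

*(b) In Types II and III there are $c,c'>0$, depending on $d,L,F,\Sigma$, such that for $\delta\le c$ some instance in $\mathcal I(\delta)$ has*
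$$\mathcal V(\tau)\ge c\tau^\rho-2\delta\tau\qquad\text{and}\qquad\mathcal R(\tau)\ge\frac{c'}\delta\big(c\tau^\rho-\mathcal V(\tau)\big).$$

*(c) These instances have constant budgets. They can be taken with $u\ge0$ if all super arms have equal size. The same holds in (b) for any Type III pair once $\tau\ge C\delta^{-1/(1-\rho)}$.*

*Proof sketch.* Half of the contexts offer reward at a price of order $\delta$. Each unit of cost wasted elsewhere then forfeits order $1/\delta$ reward. For (b), the other contexts hide signs in a direction that the relevant super arms observe only through noise. In Type II a sign can be read exactly, but only by playing an expensive super arm. For (a), we hide the frequency of a cheap context and compare three instances.

**Theorem 3 (Regret and Zero Violation).** *On every instance in $\mathcal I(\delta)$, Cancel-PD satisfies*
$$\mathcal R(\tau)\le100M\Phi(\tau)/\delta\quad\text{and}\quad\mathcal V(\tau)\le\delta n_0/5\qquad\text{for all }\tau.$$
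*Moreover, $\mathcal V(\tau)=0$ for all $\tau\ge n_0$, and $n_0\le C\delta^{-1/(1-\rho)}$.*

*Proof sketch.* Lemma 1 and the queue's drift bound control each block. The tightness $\epsilon$ makes a completed block save enough to cover the largest expected overspend in the next one.

**Remark 1 (Role of the Noise).** The upper bounds do not use Gaussianity. They need only centered noise that is orthogonal to $\ker\Sigma$ and has coordinate variances at most one. They therefore cover the shared sub-Gaussian noise of [1]. The two faster rates do need exact cancellation. If $\Sigma$ is nonsingular, every $D_S$ is trivial and every family has Type III.

**Remark 2 (Effective Dimension).** Our rates are worst-case over context laws. They do not contradict bounds stated in terms of $\tilde d$, which can be better for favorable laws.

### B. Corollaries on Specific Selection Rules

Join two arms if some super arm contains both. Call $F$ *connected* if this graph is connected on $\bigcup_{S\in F}S$.

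**Corollary 1 (Shared Noise).** *Under shared noise, $F$ has Type III if and only if it is disconnected or its members differ in size. Otherwise, it has Type II if two adjacent super arms are disjoint, and Type I if not. One may take $\Gamma=2MN$. Theorem 1 remains true with costs restricted to $[0,1]$.*

*Proof.* The space $D_S$ is spanned by the vectors $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ with $i,j\in S$. Hence $\sum_{G\in\mathcal G}D_G$ consists of the vectors supported on $\bigcup\mathcal G$ that sum to zero on each component of $\mathcal G$. Taking $\mathcal G=F$ and $\mathcal G=\{S,S'\}$ gives the classification.

For $\Gamma$, pair the arms of $S\setminus S'$ with those of $S'\setminus S$ within components. Join each of the at most $M$ pairs by a path of fewer than $N$ steps. Each step has $\ell_1$-norm two. The last claim follows from Theorem 2(c). ∎

**Corollary 2 (Exactly $M$ Arms).** *Assume shared noise. The bases of a matroid of rank at least two, if there are at least two of them, form a Type I family. In particular, let $F$ consist of all $M$-subsets, with $2\le M\le N/2$. For $\delta\le c_0$ and $\tau\ge\max\{n_0,A^{4d-2}\}$,*
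$$c_0M^2\sqrt\tau/\delta\ \le\ \mathfrak R(\tau,\delta)\ \le\ 500M^2\sqrt\tau/\delta.$$
*For $M=1$, the family has Type III.*

*Proof.* Adjacent bases differ by a single exchange [22], so they intersect. For $M$-subsets we have $K=M$ and $n_0\ge(M/\delta)^2$. Also $A\tau^\beta\le\sqrt\tau$ when $\tau\ge A^{4d-2}$. Now apply Theorems 2(a) and 3. The family of singletons is disconnected. ∎

For fixed $d$ and $L$, the threshold on $\tau$ is polynomial in $N$ and $1/\delta$. Thus the factor $\sqrt M\,\tilde d$ and the logarithms can be removed from the leading term of [1]. What remains is optimal up to a constant depending on the kernel.

**Corollary 3 (Task Assignment).** *Let the arms be the pairs of $M\ge3$ tasks and $M$ workers, and let $F$ consist of the perfect matchings. Under shared noise, $F$ has Type II.*

*Proof.* For any two pairs, there is a third that shares no task or worker with either. Hence $F$ is connected. A Hamiltonian cycle of $K_{M,M}$ contains exactly two perfect matchings, and they are disjoint. They are the only maximizers of the number of cycle edges used, so they are adjacent. ∎

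**Corollary 4 (At Most $M$ Arms).** *Let $F=\{S:|S|\le M\}$ with $2\le M<N$, under shared noise. Without the budget constraint, regret $O(\tau^{\frac{d-1}{2d-1}})$ is achievable at any given horizon $\tau$. With it, the minimax regret in the range of Theorem 1 is $\Theta(\tau^{\frac{3d-2}{4d-2}}/\delta)$, even for nonnegative costs.*

*Proof.* Since $r\ge0$, an unconstrained agent may restrict itself to $M$-subsets. Apply Lemma 1 to that family with $\omega=1$ and $\lambda_t=0$. The second claim follows from Corollary 1. ∎

The budget forces the agent to decide whether an arm is worth selecting at all. Differences between arms cannot settle that decision.

## VI. Conclusion & Future Work

We determined the optimal dependence of regret on $\tau$ and $\delta$ over the NTK unit ball, for every fixed family of super arms and known noise covariance. The rate depends on whether competing super arms can be compared without noise directly, only through other super arms, or not at all. We have not determined the transition between the rates as $\Sigma$ approaches a singular matrix, or the network width needed to emulate the exact kernel.

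## Appendix

### A. Facts About the Kernel

**Lemma 2.** *The following hold with constants depending on $d,L$ and, in (iii), on the cap.*

*(i) For orthonormal $h_1,\dots,h_m\in\mathcal H$ and any points $x_1,\dots,x_m$, we have $\sum_kh_k(x_k)^2\le Cm^{1-2\alpha}$.*

*(ii) For $1\le\nu\le n$ and at most $n$ points $x_k$,*
$$\log\det\Big(I+\nu^{-1}\sum_k\phi(x_k)\otimes\phi(x_k)\Big)\le C(n/\nu)^{(d-1)/d}.$$

*(iii) For every spherical cap and every $m$, there are smooth $\psi_1,\dots,\psi_m:\mathbb S\to[0,1]$ with disjoint supports in the cap, each attaining the value one, such that $\|\sum_iy_i\psi_i\|\le Cm^{1/2+\alpha}$ for all $y\in[-1,1]^m$.*

*Proof.* There are $d_\ell\le C(1+\ell)^{d-2}$ orthonormal harmonics $Y_{\ell,k}$ of degree $\ell$, and $\sum_kY_{\ell,k}(x)^2=d_\ell$. The functions $\sqrt{\mu_\ell}\,Y_{\ell,k}$ form an orthonormal basis of $\mathcal H$.

(i) Let $E_i$ project onto degrees below $2^i$, with $E_{-1}=0$. Then $\operatorname{rank}E_i\le C2^{i(d-1)}$ and $\|(I-E_{i-1})\phi(x)\|^2\le C2^{-i}$. Since $\sum_k\|E_ih_k\|^2\le\operatorname{rank}E_i$,
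$$\sum_k\langle h_k,(E_i-E_{i-1})\phi(x_k)\rangle^2\le C2^{i(d-2)}.$$
Take the least $i_*\ge0$ with $2^{i_*(d-1)}\ge m$. Minkowski's inequality and $d\ge3$ give
$$\Big(\sum_kh_k(x_k)^2\Big)^{1/2}\le C\sum_{i\le i_*}2^{i(d-2)/2}+C\sqrt{m2^{-i_*}}\le Cm^{1/2-\alpha}.$$

(ii) Apply Hadamard's inequality in the above basis, then concavity within each degree. This gives the bound $\sum_\ell d_\ell\log(1+n\mu_\ell/\nu)$. The claim follows by comparison with the finite integral $\int_0^\infty x^{d-2}\log(1+x^{-d})\,dx$.

(iii) In a chart, take disjoint copies of one bump, rescaled to radius of order $m^{-1/(d-1)}$. The sum $h$ is bounded by one, and its derivatives up to order $d$ are $O(m^{d/(d-1)})$. Now use $\|h\|_{H^{d/2}}^2\le C\|h\|_{L^2}\|h\|_{H^d}$. ∎

### B. Proof of Lemma 1

Here $\lesssim$ hides $C(d,L)$ times a polynomial in $N$ and $\Gamma$. Let $\mathbb E_t$ condition on the past and on $c(t)$. Let $e(S)$ equal $f_t(S)-\hat f_t(S)$, up to a shift that does not depend on $S$. The conditional primal regret of round $t$ is
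$$\mathrm{reg}_t=\max_S[e(S)-g(S)]+\mathbb E_t[g(S(t))-e(S(t))].\tag{2}$$
In particular,
$$|e(S)|\le g(S)+z\ \text{ for all }S\quad\Longrightarrow\quad\mathrm{reg}_t\le2z+2\,\mathbb E_tg(S(t)).\tag{3}$$

**Common Steps for Types I and II.** The projections $P_t=\Pi_{t+1}-\Pi_t$ have mutually orthogonal ranges. With $I_t=\mathbb E_t\|P_tf_t\|^2$, this gives
$$\mathbb E\sum_tI_t\le2\|r\|^2+2\|u\|^2\le4.\tag{4}$$
For $v\in D_{S(t)}$ we also have
$$(I-\Pi_t)\phi_t(v)=P_t\phi_t(v).\tag{5}$$

We first bound the widths. A cover member attaining $s_t$ is played with probability at least $q$. Using extra randomness, *mark* round $t$ with conditional probability exactly $q$, and only when that member is played.

In a marked round, (5) gives $s_t\le\|P_t\phi(x_{t,j})\|$ for some $j$. After normalization, the nonzero vectors $P_t\phi(x_{t,j})$ from the marked rounds are orthonormal. Each takes the value $\|P_t\phi(x_{t,j})\|$ at $x_{t,j}$. Lemma 2(i) and Jensen's inequality yield $q\,\mathbb E\sum_ts_t^2\le C(qn)^{1-2\alpha}$, that is,
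$$\mathbb E\sum_ts_t^2\le Cn(qn)^{-2\alpha}.\tag{6}$$

Next we bound the errors. Choose the shift so that $e(S)=\langle f_t,(I-\Pi_t)\phi_t(\mathbf 1_S-\mathbf 1_{S_1})\rangle$. The value that $\|P_tf_t\|$ takes when $S_i$ is played is at most $\sqrt{I_t/p_i}$. By (5) and the definition of $\Gamma$,
$$\mathbf 1_S-\mathbf 1_{S_1}\in\sum_{i\in J}D_{S_i}\quad\Longrightarrow\quad|e(S)|\le\Gamma s_t\sqrt{I_t/\min_{i\in J}p_i}.\tag{7}$$
Finally, $g(S)\lesssim1$ because $\|\hat f_t\|\le2$.

**Type II.** Apply (7) with the whole cover. Then (2) gives $\mathrm{reg}_t\lesssim q+s_t\sqrt{I_t/q}$. By Cauchy–Schwarz, (4) and (6), the expected total is
$$\lesssim qn+n(qn)^{-1/2-\alpha}\lesssim n^\beta.$$

**Type I.** From any $S$, there is an edge path to $S_1$ along which $g$ never increases. Indeed, follow improving edges to the optimal face, then move within that face. Summing the Type I condition along this path gives
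$$\mathbf 1_S-\mathbf 1_{S_1}\in\sum_{G:\,g(G)\le g(S)}D_G=\sum_{i:\,g(S_i)\le g(S)}D_{S_i}.$$
By (1) and (7),
$$|e(S)|\le\Gamma\sqrt{I_t\,(4Ns_t^2+\gamma g(S))}\le g(S)+\frac{4Ns_t^2}\gamma+\frac{\gamma\Gamma^2I_t}4.$$
Also $\mathbb E_tg(S(t))\lesssim q+s_t^2/\gamma$. By (3), (4) and (6), the expected total is
$$\lesssim qn+n(qn)^{-2\alpha}/\gamma+\gamma\lesssim n^\beta.$$

**Type III.** Let $\Lambda=\nu I+\sum\phi(x)\otimes\phi(x)$, summed over the recorded points. Consider the potential $\langle\hat r-r,\Lambda(\hat r-r)\rangle$, which is initially at most $\nu$.

Recording $x$ with noise $\eta$ adds $\eta\phi(x)$ to $\Lambda(\hat r-r)$. Put $w=\langle\phi(x),\Lambda^{-1}\phi(x)\rangle\le C$. By the Sherman–Morrison formula, the expected change in the potential is at most
$$\frac{w-(\hat r(x)-r(x))^2}{1+w}.$$
The terms $w/(1+w)$ sum to at most the final $\log\det(\Lambda/\nu)$, which is at most $C\nu$ by Lemma 2(ii). The same argument applies to $u$. Hence $I'_t=\sum_jp_j(f_t-\hat f_t)(x_{t,j})^2$ satisfies $\mathbb E\sum_tI'_t\le C\nu$.

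Take $e=f_t-\hat f_t$. Since $g(S^j)\le g(S)$ for $j\in S$,
$$|e(S)|\le N\sqrt{I'_t(N+\gamma g(S))}\le g(S)+N/\gamma+\gamma N^2I'_t/4.$$
Moreover, $\mathbb E_tg(S(t))\le N/\gamma$. By (3), the expected total is $\lesssim n/\gamma+\gamma\nu\lesssim n^\beta$. ∎

### C. Proof of Theorem 3

Fix a block of length $n$. We have $\epsilon\le\delta$ because $\Phi(n)/n$ decreases. Over the first $k$ rounds of the block, let $\mathrm{Reg}_k$ be the regret and let $W_k=\mathbb E\sum_t(u(S(t))-b)$.

**Drift.** For $\lambda\in[0,1]$, clipping gives
$$(Q(t+1)-\lambda V)^2\le(Q(t)-\lambda V)^2+2V(\lambda_t-\lambda)Z(t)+Z(t)^2.$$
Since $\mathbb EZ(t)^2\le10M^2$, summation yields $\mathbb E\sum_{t\le k}(\lambda-\lambda_t)Z(t)\le4M\sqrt n$.

**Comparison.** Mix an optimal policy with a Slater policy, giving the latter weight $\epsilon/\delta$. If the optimum is not attained, pass to a limit. The mixture $\pi$ has $u_\pi\le b-\epsilon$ and $r_\pi\ge\mathrm{OPT}-M\epsilon/\delta$.

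As $\lambda_t$ is independent of $c(t)$, we have $\mathbb E\max_Sf_t(S)\ge\omega r_\pi-(b-\epsilon)\mathbb E\lambda_t$. Lemma 1 also bounds prefixes, since its summands are nonnegative. Adding the drift bound gives
$$\omega\,\mathrm{Reg}_k-k\epsilon/2+\lambda(W_k+k\epsilon)\le\Phi(n).\tag{8}$$

**Violation.** Suppose a policy has cost $b+x$ with $x>0$. It becomes feasible when mixed with a Slater policy of weight $x/(x+\delta)$. Its reward is therefore at most $\mathrm{OPT}+Mx/\delta$.

The agent's behavior, averaged over the $k$ rounds and over histories, is a policy. Thus $\omega\,\mathrm{Reg}_k\ge-\frac12[W_k]^+$. Taking $\lambda=1$ in (8),
$$W_k-\tfrac12[W_k]^+\le\Phi(n)-k\epsilon/2.$$
Consequently $W_k\le2\Phi(n)$ for all $k$, and $W_n\le-4\Phi(n)$. Because $\Phi(2n)\le2\Phi(n)$, each completed block covers every prefix of the next. So $\mathcal V(\tau)=0$ for $\tau\ge n_0$. Before that, $\mathcal V(\tau)\le2\Phi(n_0)\le\delta n_0/5$. The bound on $n_0$ follows from $\Phi(n)\le Cn^\rho$.

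**Regret.** Taking $\lambda=0$ in (8) gives $\mathrm{Reg}_k\le12M\Phi(n)/\delta$. For $\tau\ge n_0$, every block that meets $[\tau]$ has length at most $2\tau$. Since $\Phi(2n)\ge2^{2/5}\Phi(n)$,
$$\mathcal R(\tau)\le\frac{24}{1-2^{-2/5}}\cdot\frac{M\Phi(\tau)}\delta\le\frac{100M\Phi(\tau)}\delta.$$
For $\tau<n_0$, we have $\mathcal R(\tau)\le M\tau<10M\Phi(\tau)/\delta$. ∎

### D. Proof of Theorem 2

**Part (a).** Choose $S^+,S^-\in F$ such that $J=S^+\setminus S^-$ has size $K$. Fix smooth bumps $\chi,\chi':\mathbb S\to[0,1]$ with disjoint supports. Fix points $z,z'$ with $\chi(z)=\chi'(z')=1$, and a point $z_\circ$ outside both supports. For a small $\theta=\theta(d,L)$ and $\delta\le\theta/4$, set
$$r=\theta\chi,\qquad u=(4\delta/K)\chi-\theta\chi',\qquad B(t)=b=2\delta-\theta M/4.$$
There are three contexts:

- With probability $1/2$, the arms of $J$ are at $z$ and the others are at $z_\circ$.
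- With probability $a/2$, all arms are at $z'$.
- With probability $(1-a)/2$, all arms are at $z_\circ$.

Let $\zeta=\min\{\delta/M,\,1/(2\sqrt\tau)\}$. Instances $0,1,2$ differ only in $a$:
$$a_0=\tfrac12,\qquad a_1=\tfrac12-\zeta,\qquad a_2=\frac{a_1^2}{a_1^2+(1-a_1)^2}=\tfrac12-\frac{2\zeta}{1+4\zeta^2}.$$
Playing $S^-$ in the first context and a largest super arm in the second leaves slack at least $2\delta-\theta M\zeta\ge\delta$. All three instances thus lie in $\mathcal I(\delta)$.

Let $Y\ge0$ count the arms at $z$ that the agent leaves unselected, summed over $\tau$ rounds. Put $y=\theta KM\zeta\tau/(8\delta)$, so that $2y\le K\tau/4$. In instance 1, the expected overspend is at least $(4\delta/K)(y-\mathbb E_1Y)$. Zero violation forces $\mathbb E_1Y\ge y$.

In instance 0, a feasible policy skips no arm at $z$. In instance 2, mixing $S^+$ and $S^-$ gives a feasible policy that skips at most $2y$ in expectation. Hence
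$$\mathcal R_0(\tau)\ge\theta\,\mathbb E_0Y,\qquad\mathcal R_2(\tau)\ge\theta(\mathbb E_2Y-2y).$$

The context laws satisfy $\mathbb P_1(c)^2\le(1+4\zeta^2)\mathbb P_0(c)\mathbb P_2(c)$ for every $c$. Given the sequence of contexts, $Y$ has the same law in all three instances. Cauchy–Schwarz over these sequences gives
$$y^2\le(\mathbb E_1Y)^2\le(1+4\zeta^2)^\tau\,\mathbb E_0Y\,\mathbb E_2Y\le3\,\mathbb E_0Y\,\mathbb E_2Y.$$
So either $\mathbb E_2Y\ge3y$ or $\mathbb E_0Y\ge y/9$. One of the instances has regret at least $\theta y/9$, which proves (a).

**Part (b), Step 1: a hidden direction.** We choose $F_0\subseteq F$ and $v,w\in[-1,1]^N$ such that:

1. $\langle\mathbf 1_S,w\rangle$ is minimized over $F$ exactly on $F_0$;
2. $v\perp D_S$ for every $S\in F_0$;
3. the largest and smallest values of $\langle\mathbf 1_S,v\rangle$ on $F_0$ differ by some $a>0$.

In Type III, take $F_0=F$ and $w=0$. In Type II, take an adjacent pair violating the Type I condition as $F_0$, and let $w$ expose its edge. In both cases, some difference $\mathbf 1_S-\mathbf 1_{S'}$ from $F_0$ lies outside $\sum_{G\in F_0}D_G$. Let $v$ be its component orthogonal to that space, rescaled.

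**Step 2: the instances.** Fix smooth $\chi_0,\dots,\chi_N:\mathbb S\to[0,1]$ with disjoint supports, each equal to one on a cap. Let $z_\circ$ lie outside all the supports. Put
$$m=\lceil\tau^{2/(3+2\alpha)}\rceil\ \text{(Type II)},\qquad m=\lceil\tau^{1/(2+2\alpha)}\rceil\ \text{(Type III)},\qquad\Delta=c_1m^{-1/2-\alpha}.$$
In both cases $\tau\Delta$ is of order $\tau^\rho$, and $\tau\Delta^2/m\le c_1^2$.

For each $j\in[N]$, Lemma 2(iii) gives bumps $\psi_{j,1},\dots,\psi_{j,2m}$ in the cap of $\chi_j$, with peaks $z_{j,i}$. For $y\in\{\pm1\}^m$, define
$$h=\sum_{j\in[N]}\Big[\theta w_j\chi_j+\Delta v_j\sum_{i\le m}y_i(\psi_{j,i}-\psi_{j,m+i})\Big],$$
$$r=\frac\theta{4N}+\theta\chi_0,\qquad u=\frac{4\delta}\theta\,r+h.$$
Lemma 2(iii) gives $\|h\|\le C(\theta+c_1)$. Choosing $\theta$, then $c_1$, then $\delta$ small enough makes $r$ and $u$ admissible.

Fix an arm $j_0$ that belongs to some but not all super arms. With probability $1/2$ the context is the *market*: arm $j_0$ is at a point where $\chi_0=1$, and the others are at $z_\circ$. There $h$ vanishes on all arms.

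Otherwise the context is uniform over $i\in[2m]$, with arm $j$ at $z_{j,i}$. For $i\le m$, the vector of values of $h$ is $\theta w+y_i\Delta v$ in context $i$, and $\theta w-y_i\Delta v$ in context $m+i$. Therefore $\bar h=\mathbb E\min_Sh(S)$ does not depend on $y$. Set $B(t)=b=\bar h+2\delta$.

**Step 3: waste causes violation or regret.** Consider policies that always minimize $h$. One that avoids $j_0$ in the market earns at most $\theta/4$, so its cost is at most $b-\delta$. The instance therefore lies in $\mathcal I(\delta)$. One that always takes $j_0$ in the market earns at least $\theta/2$. A mixture of the two earns exactly $\theta/2$ at cost $b$, so $\mathrm{OPT}\ge\theta/2$.

Call $h(S(t))-\min_Sh(S)$ the *waste* of round $t$. Let $\mathcal W$ be the agent's expected total waste and $X\ge0$ its expected total reward. Its expected overspend equals $\mathcal W+(4\delta/\theta)X-2\delta\tau$. It follows that
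$$\mathcal V(\tau)\ge\mathcal W-2\delta\tau,\qquad\mathcal R(\tau)\ge\frac\theta{4\delta}\big(\mathcal W-\mathcal V(\tau)\big).\tag{9}$$

**Step 4: waste is unavoidable.** Fix $i\le m$ and all signs except $y_i$. Let $\mathbb P_\pm$ be the two laws of the history. Let $\Xi$ be the sum, over these two laws, of the expected waste in contexts $i$ and $m+i$.

In either context, properties 1 and 3 imply that the wastes of any fixed $S$ under the two signs sum to at least $a\Delta$. In Type II, for $c_1$ small, every $S\notin F_0$ also wastes at least a constant $g_0>0$ under either sign.

Let $\mathcal E$ be the event that the agent plays outside $F_0$ in one of these two contexts by round $\tau$. If $\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E)\ge1/4$, then $\Xi\ge g_0/4$. This case cannot occur in Type III.

Otherwise, modify the agent. From the first round in which it would trigger $\mathcal E$, let it play a fixed member of $F_0$ forever. This changes each law by at most $\mathbb P_\pm(\mathcal E)$ in total variation.

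Since $\Sigma$ is positive semidefinite, $D_S$ is the kernel of the submatrix $\Sigma_{SS}$. For $S\in F_0$, property 2 therefore puts the restriction $v_S$ in the range of $\Sigma_{SS}$. One play of $S$ in either context contributes Kullback–Leibler divergence $2\Delta^2v_S^\top\Sigma_{SS}^\dagger v_S\le C\Delta^2$. Rewards and other contexts contribute nothing. The modified agent's two laws thus have divergence at most $C\tau\Delta^2/m\le1/8$, for $c_1$ small.

By Pinsker's inequality and the triangle inequality, $\mathbb P_+$ and $\mathbb P_-$ are within $1/2$ in total variation. Contexts are independent of the past, so the same bound holds for the two laws of $S(t)$ given $c(t)$. The two contexts have total probability $1/(2m)$. Hence
$$\Xi\ge\frac\tau{2m}\cdot\frac{a\Delta}2.$$

Average over uniform $y$ and sum over $i$. Some $y$ then has $\mathcal W\ge\frac18\min\{g_0m,a\tau\Delta\}$ in Type II, and $\mathcal W\ge\frac18a\tau\Delta$ in Type III. Both bounds are at least $c\tau^\rho$, and (9) proves (b).

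**Part (c).** If all super arms have size $M$, adding a constant to $u$ and $M$ times that constant to $b$ gives an equivalent problem. In both constructions $\|u\|$ can be made as small as desired. So one common small shift makes all the costs nonnegative and keeps them admissible.

In Type III we have $w=0$, and hence $u\ge\delta/N-\Delta$. Since $\Delta\le c_1\tau^{\rho-1}$, this is nonnegative once $\tau\ge C\delta^{-1/(1-\rho)}$. ∎
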